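\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\lms}{\{\mskip-5mu\{}
\newcommand{\rms}{\}\mskip-5mu\}}
\newcommand{\agg}{\mathsf{agg}}
\newcommand{\SSWL}{\mathsf{SSWL}}
\newcommand{\SLFWL}{\mathsf{SLFWL(2)}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
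\DeclareMathOperator{\End}{End}

\title{No Computable Expressiveness Hierarchy beyond Subgraph GNNs:\\
Undecidability via Finite Quotients of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressive power of graph neural networks (GNNs) has been classified for many families of architectures. Node-marking subgraph GNNs, for instance, form six equivalence classes. We show that such classifications cannot be obtained in general. Our central result is a \emph{single fixed} architecture for which two questions are undecidable: whether it can count homomorphisms from a given graph, and whether adding a given aggregation makes it more expressive. The architecture works on unlabeled graphs, costs $O(nm)$ per layer, and lies strictly between the strongest subgraph test $\SSWL$ and the localized Folklore test $\SLFWL$. It is also undecidable whether a given architecture can count \emph{triangles}. These results follow from an exact correspondence: every finitely presented group yields an architecture, and the aggregation attached to a word is redundant if and only if the word is trivial in every finite quotient of the group. Consequently, no effective system of simulation rules is complete, and the smallest counterexample graphs have no computable size bound.
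\end{abstract}

\section{Introduction}

Since \citet{xu} and \citet{morris} related message passing to the Weisfeiler-Lehman (WL) test, a GNN architecture is usually assessed by the color refinement test that it implements. \citet{zhang23} carried out this analysis for node-based subgraph GNNs. They showed that the combinations of eight atomic aggregations that include a local one give six tests, of which $\SSWL$ is the strongest. The much longer list of aggregations of \citet{frasca} adds nothing to $\SSWL$. On the other hand, the test $\SLFWL$ is strictly stronger at the same cost $O(nm)$, for a graph with $n$ vertices and $m$ edges. They therefore asked what can be achieved at this cost. \citet{zhang24} later determined exactly which patterns each of these two tests can count under homomorphism.

Both works, like many others, combine two kinds of argument. An aggregation is shown to be redundant by simulating it, and useful by exhibiting a pair of F\"urer graphs. This suggests that the analysis might be made automatic. \emph{Is there a procedure that reads the aggregations of an architecture and decides what it can count, or whether one more aggregation would help?}

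\textbf{A fixed architecture with undecidable expressiveness.} We prove that no such procedure exists, even for one architecture and even in the gap directly above subgraph GNNs. There is a test $\sU$ with
\[
\SSWL\prec\sU\prec\SLFWL
\]
for which both questions are undecidable (Theorem~\ref{thm:undecidable}). Its aggregations are sums of features over the occurrences of fixed patterns. They use no vertex labels, logical conditions or prescribed weights, and $\sU$ runs in polynomial time. The gap contains a copy of the order that compares group presentations by their finite quotients (Corollary~\ref{cor:hierarchy}).

\textbf{Practical expressiveness.} One may instead fix the task and vary the architecture. We show that it is undecidable whether a given test between 1-WL and $\SLFWL$ can count triangles (Theorem~\ref{thm:triangle}). For tests containing $\SSWL$, the same holds for every connected pattern of treewidth at least three.

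\textbf{Limits of the standard techniques.} Both kinds of argument above are necessarily incomplete (Corollary~\ref{cor:limits}). Every sound and effective collection of simulation rules misses some redundant aggregation. Every computable construction of counterexamples, including F\"urer's, misses some useful one.

\textbf{Technical contributions.} A test can receive any graph, so we cannot assume that its input encodes a group or a computation. We instead use pattern matrices that are invertible on a common subspace in \emph{every} graph. They always generate a linear group, and redundancy follows by reduction modulo a prime. For the converse, we write permutations as products of correlation matrices and hide these matrices in the twists of a F\"urer-type graph.

\section{Formalizing Aggregation Schemes}

\textbf{Notations.} Graphs are finite, nonempty, simple, undirected and unlabeled. They need not be connected. For a graph $G$ with vertex set $\cV_G$, let $A$ be its adjacency matrix and $D$ its diagonal degree matrix. We write $I$ and $J$ for the identity and all-ones matrices, $\circ$ for the entrywise product, and $\lms\ \rms$ for multisets. The number of homomorphisms from $F$ to $G$ is $\hom(F,G)$.

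\begin{definition}\label{def:agg}
An \emph{aggregation} is a graph $P$ with four distinguished vertices $p,q,p',q'$, not necessarily distinct. For $u,v\in\cV_G$, let $\Phi_{uv}$ be the set of homomorphisms $\varphi:P\to G$ with $\varphi(p)=u$ and $\varphi(q)=v$. For a coloring $\chi$ of $\cV_G^2$ and a matrix $M$, put
\[
\agg(u,v,G,\chi)=\lms\chi(\varphi(p'),\varphi(q')):\varphi\in\Phi_{uv}\rms,
\qquad
(TM)(u,v)=\sum_{\varphi\in\Phi_{uv}}M(\varphi(p'),\varphi(q')).
\]
We call $T$ the \emph{operator} of the aggregation.
\end{definition}

\begin{definition}
A \emph{test} is a finite set $\sA=\{\agg_1,\dots,\agg_r\}$ of aggregations. It starts from the node marking $\chi^{(0)}_G(u,v)=\mathbb{I}[u=v]$ and iterates
\[
\chi_G^{(t+1)}(u,v)=\mathsf{hash}\bigl(\chi_G^{(t)}(u,v),\agg_1(u,v,G,\chi_G^{(t)}),\dots,\agg_r(u,v,G,\chi_G^{(t)})\bigr)
\]
with an injective function $\mathsf{hash}$. It \emph{distinguishes} $G$ and $H$ if their multisets of pair colors differ at some iteration. It \emph{counts} $F$ if it distinguishes all $G,H$ with $\hom(F,G)\ne\hom(F,H)$. We write $\sA\preceq\sB$ if $\sB$ distinguishes every pair that $\sA$ does, and define $\simeq$ and $\prec$ accordingly.
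\end{definition}

The corresponding GNN layer applies a learnable function to $h(u,v),(T_1h)(u,v),\dots,(T_rh)(u,v)$. With one-hot features, such layers reproduce the test on graphs of bounded size.

\begin{example}
All atomic aggregations of \citet{zhang23}, under node marking, fit Definition~\ref{def:agg}. The test $\SSWL$ consists of the two aggregations with operators $M\mapsto MA$ and $M\mapsto AM$. On connected graphs, the pooling paradigms of that paper agree with ours for tests containing $\SSWL$, since a diagonal color determines the colors in its row and column \citep[Appendix B]{zhang23}. Ordinary message passing is $\agg^{\mathsf{MP}}(u,v,G,\chi)=\lms\chi(z,z):z\sim v\rms$.
\end{example}

We use $\SLFWL$ only as an upper bound. It starts from the isomorphism type of $(u,v)$ and aggregates the pairs $(\chi(u,z),\chi(z,v))$ over all $z$ at distance at most one from $u$ or $v$. Letting $z$ range over all vertices gives 2-FWL.

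\section{Expressiveness and Hierarchy of Tests Built from Groups}
\label{sec:groups}

\subsection{From presentations to tests}

Every graph has the matrices
\begin{equation}\label{eq:letters}
W=A\circ(ADA^2),\qquad L_j=WD^jW^\top\quad(j\ge1).
\end{equation}
The entry $W(u,v)$ counts homomorphisms from a 4-cycle $u,a,b,v$ with a leaf attached to $a$. Thus $W$ is an adjacency matrix weighted by a motif.

Let $S=\{s_1,\dots,s_k\}$ be an alphabet with a fixed-point-free involution $s\mapsto\bar s$. Words over $S$ are always nonempty. Define
\[
g_{s_i}=L_{32i-31}L_{32i-30}\cdots L_{32i},
\]
and let $g_w$ be the product of these matrices along a word $w$. This matrix counts homomorphisms from a chain of 4-cycles with pendant leaves. We use it in two ways.
\begin{itemize}[itemsep=0pt]
\item Two disjoint chains form an aggregation $\agg_{\alpha,\beta}$ with operator $T_{\alpha,\beta}(M)=g_\alpha Mg_\beta$.
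\item Identifying the ends of one chain gives a connected bipartite graph $F_w$ of treewidth two, with $\hom(F_w,G)=\tr g_w$.
\end{itemize}

A \emph{presentation} is a finite set $R$ of words that contains $s\bar s$ for each $s\in S$. It defines the group $Q_R=\langle S\mid R\rangle$. Every finitely presented group has this form, and each of its elements is represented by a word. We call $w$ \emph{finitely trivial modulo $R$} if every homomorphism from $Q_R$ to a finite group sends $w$ to the identity.

\begin{definition}
For a presentation $R$, define
\[
\cD_R=\{\agg_{s,\bar s}:s\in S\}\cup\{\agg_{rs_1,\bar s_1}:r\in R\},
\qquad \sA_R=\SSWL\cup\cD_R.
\]
\end{definition}

Adding a word to $R$ thus adds one aggregation to $\sA_R$. The next proposition, proved in Appendix~\ref{app:linear}, locates these tests.

\begin{proposition}\label{prop:sandwich}
We have $\SSWL\preceq\sA_R\preceq\SLFWL$, and $\SLFWL$ counts every $F_w$. For fixed $R$, the operators of $\sA_R$ can be evaluated with $O(n(n+m))$ arithmetic operations.
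\end{proposition}

\subsection{An exact correspondence}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For a presentation $R$ and a word $w$, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $w$ is finitely trivial modulo $R$;
\item $\sA_R\cup\{\agg_{ws_1,\bar s_1}\}\simeq\sA_R$;
\item $\sA_R$ counts $F_w$.
\end{enumerate}
This remains true if only connected input graphs are considered.
\end{theorem}

The theorem rests on two propositions, proved in Appendices~\ref{app:redundancy} and~\ref{app:separation}.

\begin{proposition}[Redundancy]\label{prop:redundancy}
Let $w$ be finitely trivial modulo $R$, and let $\sB$ be any test containing $\cD_R$. Then $\sB$ counts $F_w$, and $\sB\cup\{\agg_{ws_1,\bar s_1}\}\simeq\sB$.
\end{proposition}

\begin{proposition}[Separation]\label{prop:separation}
Assign a $d\times d$ permutation matrix $\rho(s)$ to each $s\in S$, and extend $\rho$ multiplicatively to words. There are connected bipartite graphs $G,H$ such that:
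\begin{itemize}[itemsep=0pt]
\item $\hom(F_w,G)\ne\hom(F_w,H)$ whenever $\rho(w)\ne I$;
\item $\SSWL$ does not distinguish $G$ and $H$, even after adding any finite set of aggregations $\agg_{\alpha,\beta}$ with $\rho(\alpha\beta)=I$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:redundancy} gives (i)$\Rightarrow$(ii). Applied to $R\cup\{w\}$, it shows that $\sA_{R\cup\{w\}}$ counts $F_w$, which gives (ii)$\Rightarrow$(iii). If (i) fails, take a finite quotient of $Q_R$ in which $w$ is nontrivial, and let $\rho$ be its regular representation. Every $\agg_{\alpha,\beta}\in\cD_R$ satisfies $\rho(\alpha\beta)=I$. By Proposition~\ref{prop:separation}, (iii) fails.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
For presentations $R,R'$ over $S$, we have $\sA_R\preceq\sA_{R'}$ if and only if every word in $R$ is finitely trivial modulo $R'$. Moreover, $\SSWL\prec\sA_R$ always holds, and $\sA_R\prec\SLFWL$ holds if $Q_R$ has a nontrivial finite quotient.
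\end{corollary}
\begin{proof}
If all words of $R$ are finitely trivial modulo $R'$, their aggregations can be added to $\sA_{R'}$ without changing its power. Conversely, $\sA_R$ counts $F_r$ for every $r\in R$. If $\sA_R\preceq\sA_{R'}$, then so does $\sA_{R'}$, and Theorem~\ref{thm:main} applies. Choosing $\rho(s_1\bar s_1)\ne I$ in Proposition~\ref{prop:separation} shows that $\SSWL$ does not count $F_{s_1\bar s_1}$. The last claim follows from Proposition~\ref{prop:sandwich} and Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Let $S=\{s,\bar s\}$ and $R_a=\{s\bar s,\bar ss,s^a\}$. Then $\sA_{R_a}\preceq\sA_{R_b}$ exactly when $b$ divides $a$. Hence the gap between $\SSWL$ and $\SLFWL$ contains infinite chains, infinite antichains and every finite partial order.
\end{example}

\section{Undecidability Results}

We use the following theorem, which comes from the work of \citet{slobodskoi}. See \citet[Section 2]{bridson} for this formulation.

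\begin{theorem}[Slobodskoi]\label{thm:slobodskoi}
There is a finitely presented group for which it is undecidable whether a given word has trivial image in every finite quotient.
\end{theorem}

Fix a presentation $R^*$ of such a group and put $\sU=\sA_{R^*}$.

\begin{theorem}\label{thm:undecidable}
The test $\sU$ satisfies $\SSWL\prec\sU\prec\SLFWL$, and its operators cost $O(nm)$ on connected graphs. The following problems are undecidable:
\begin{itemize}[itemsep=0pt]
\item given a graph $F$, does $\sU$ count $F$?
\item given an aggregation $\agg$, is $\sU\cup\{\agg\}\simeq\sU$?
\end{itemize}
They remain undecidable when $F$ is bipartite of treewidth two, when $\sU\cup\{\agg\}\preceq\SLFWL$, and when only connected input graphs are considered. In particular, the relations $\preceq$, $\simeq$ and $\prec$ between tests are undecidable.
\end{theorem}
\begin{proof}
The group has a nontrivial finite quotient, since otherwise every word would be finitely trivial. The first sentence therefore follows from Proposition~\ref{prop:sandwich} and Corollary~\ref{cor:hierarchy}. Both $F_w$ and $\agg_{ws_1,\bar s_1}$ are computable from $w$, so the rest follows from Theorems~\ref{thm:main} and~\ref{thm:slobodskoi}.
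\end{proof}

A negative answer to either problem has a finite witness: a pair of graphs that $\sU$ does not distinguish, but that $\hom(F,\cdot)$ or the extended test does. Such a witness can be checked by direct computation.

\begin{corollary}\label{cor:limits}
For each problem in Theorem~\ref{thm:undecidable}, the following hold:
\begin{itemize}[itemsep=0pt]
\item The size of a smallest witness is not bounded by any computable function of the instance.
\item The positive instances are not recursively enumerable. In particular, if ZFC is consistent, some instance has a positive answer that ZFC does not prove.
\end{itemize}
\end{corollary}
\begin{proof}
A computable bound would allow an exhaustive search. The negative instances are recursively enumerable, so an enumeration of the positive ones would also decide the problem. Finally, ZFC verifies every witness. If it is consistent, it thus proves no false positive answer, and its theorems can be enumerated.
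\end{proof}

\section{Discussions on Practical Expressiveness}
\label{sec:practical}

The patterns $F_w$ are large, whereas applications are concerned with small cycles and cliques. Once the architecture is part of the input, small patterns are already enough. For cliques, counting homomorphisms is the same as counting subgraphs.

\begin{theorem}\label{thm:triangle}
The following problems are undecidable:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item given a test $\sA$ with $\text{1-WL}\preceq\sA\preceq\SLFWL$, does $\sA$ count triangles?
\item for any fixed connected graph $F$ of treewidth at least three, such as $K_4$: given a test $\sA\supseteq\SSWL$, does $\sA$ count $F$?
\end{enumerate}
\end{theorem}

The proof gives a test access to the product $\hom(F,\cdot)\hom(F_w,\cdot)$. The test can recover the first factor exactly when it counts the second. Unlike Theorem~\ref{thm:undecidable}, this argument uses disconnected input graphs.

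One familiar question does remain decidable, by a short combination of known results.

\begin{proposition}\label{prop:upper}
For each fixed $k\ge2$, it is decidable whether a given test is at most as powerful as $k$-FWL.
\end{proposition}

Both statements are proved in Appendix~\ref{app:practical}.

\section{Discussions with Prior Works}

\textbf{Expressiveness hierarchies.} The closest works are \citet{zhang23,zhang24}. Their classifications concern specific lists of aggregations and are unaffected by our results. For the models of \citet{zhang24}, a pattern that cannot be counted is witnessed by its own F\"urer graphs, and the counted patterns have a structural description. Theorem~\ref{thm:undecidable} and Corollary~\ref{cor:limits} show that neither feature extends, in any effective form, to all architectures between two of those models. Aggregations defined by patterns or tensor contractions appear in \citet{barcelo}, \citet{geerts} and \citet{puny}.

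\textbf{Homomorphism indistinguishability.} \citet{roberson} studied the closure of a graph class, which consists of all patterns whose counts are determined by the counts from that class. By Appendix~\ref{app:upper}, $\sU$ corresponds to a class of graphs of treewidth at most two generated by a context-free graph grammar. Our theorem shows that the closure of such a class can be undecidable. \citet{boker} and \citet{mancinska} found classes for which it is undecidable whether two given \emph{graphs} are indistinguishable. For our tests, that problem takes polynomial time.

\textbf{Other undecidability results.} \citet{ioannidis} and \citet{hatami} encode Diophantine problems in linear combinations of homomorphism counts. \citet{kwiecien} show that determinacy by finitely many Boolean counting queries is decidable for single patterns and undecidable for sums of patterns. Each of our aggregations is a single pattern, and the difficulty comes from iterating them. Our use of disjoint unions and products in Theorem~\ref{thm:triangle} is in the spirit of their work. \citet{salzer} and \citet{benedikt} study verification of networks with given weights, whereas expressiveness ranges over all weights.

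\textbf{Borrowed ideas.} The set $\cD_R$ is modeled on the generators of the fiber product of \citet{mihailova}. Fiber products were used to study profinite completions by \citet{platonov}. Our reduction modulo a prime follows \citet{malcev}. Products of positive definite matrices were studied by \citet{ballantine}, although we need an explicit variant with rational correlation matrices. The parity gadgets descend from \citet{cfi} and \citet{furer}. The weakness of $\SSWL$ that we exploit, namely crossing an edge and a parallel path at the same time, underlies its separation from $\SLFWL$ in \citet{zhang23}.

\section{Conclusion}

Subgraph GNNs with atomic aggregations form a finite hierarchy. Directly above them, and at the same asymptotic cost, comparing two architectures includes deciding which words survive in the finite quotients of a group. No general procedure can therefore determine what an architecture counts or which of its aggregations matter. Our test $\sU$ is large and was built for this purpose, so restricted design spaces may still admit complete classifications.

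\subsection{Open directions}

\textbf{Regarding lower bounds by standard tests.} Proposition~\ref{prop:upper} decides whether a test is at most as powerful as 2-FWL. We do not know whether it is decidable that a test is at least as powerful as 2-FWL.

\textbf{Regarding node features.} Our aggregations move both coordinates of a pair simultaneously. Is the comparison problem decidable for architectures that store only node features and pass messages along arbitrary patterns?

\appendix
\section*{Appendix}

Appendix~\ref{app:linear} translates color refinement into linear algebra and proves Proposition~\ref{prop:sandwich}. Appendices~\ref{app:redundancy} and~\ref{app:separation} prove the two propositions behind the main theorem. Appendix~\ref{app:practical} proves the results of Section~\ref{sec:practical}.

\section{Tests as Spaces of Matrices}
\label{app:linear}

Fix graphs $G,H$. We regard a function $\cV_G^2\sqcup\cV_H^2\to\mathbb{Q}$ as a pair of matrices, or equivalently as a block diagonal matrix. The symbols $I,J,A,D,W,L_j$ and all operators are interpreted in each block separately. A linear space of such functions is \emph{closed} for a test if it contains $I$ and $J$, is closed under $\circ$, and is preserved by the operators of the test. It is \emph{balanced} if each of its elements has the same sum of entries in the two blocks.

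\begin{lemma}\label{lem:linear}
A test does not distinguish $G$ and $H$ if and only if its smallest closed space is balanced. In that case, each element of this space has the same trace in the two blocks.
\end{lemma}
\begin{proof}
The spaces that contain $J$ and are closed under $\circ$ are exactly the spaces of functions constant on the classes of some partition. Applying an operator to the indicator of a class gives the multiplicity of that class in the aggregated multiset. Hence such a space is closed exactly when its partition refines the node marking and is stable. The test computes the coarsest such partition. Its space is balanced exactly when each class has equally many pairs in $G$ and $H$. Finally, the trace of $M$ is the sum of the entries of $I\circ M$.
\end{proof}

To prove that $G$ and $H$ are not distinguished, it thus suffices to find any closed balanced space.

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
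The lower bound is immediate. Suppose that $\SLFWL$ does not distinguish $G$ and $H$, and let $\cU$ consist of the functions constant on its stable colors. This space is balanced, contains $I,J,A$, and is closed under $\circ$. If $K\in\cU$ is supported on edges and the diagonal, the update rule gives $K\cU\subseteq\cU$ and $\cU K\subseteq\cU$. This applies successively to $A$, to $D=I\circ A^2$, and to $W$ and $W^\top=A\circ(A^2DA)$. So $\cU$ is closed for $\sA_R$ and contains every $g_w$. This proves the upper bound and the equality of the traces of $g_w$.

Computing $W$ and applying an operator take a fixed number of products of an $n\times n$ matrix with a matrix having $O(n+m)$ nonzero entries.
\end{proof}

\section{Proof of Redundancy (Proposition~\ref{prop:redundancy})}
\label{app:redundancy}

Fix arbitrary graphs $G,H$, and let $\cW$ be the smallest closed space for $\sB$. By Lemma~\ref{lem:linear}, it suffices to prove that $g_w\in\cW$ and that $T_{ws_1,\bar s_1}$ preserves $\cW$.

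\textbf{Part 1} (a linear group). Let $E$ be the column space of $W$ over $\mathbb{Q}$, and let $\Pi$ be the orthogonal projection onto $E$. If $E=0$, all $g_w$ vanish and we are done. The columns of $W$ at isolated vertices are zero, and $D$ is positive at all other vertices. Therefore $x^\top L_jx=0$ holds exactly when $W^\top x=0$. So $L_j$ vanishes on $E^\perp$ and is positive definite on $E$. We identify $\End(E)$ with the matrices $M$ satisfying $M=\Pi M\Pi$, and take all inverses in $\End(E)$. The matrices $g_s$ generate a subgroup $\Gamma\le\mathrm{GL}(E)$.

\textbf{Part 2} (the normal closure of the relators). Put $\cW_0=\cW\cap\End(E)$. Each operator $T_{\alpha,\beta}$ of $\cD_R$ maps $\cW$ into $\cW_0$ and is injective on $\End(E)$. By finite dimensionality, it restricts to a bijection of $\cW_0$. Since $T_{s,\bar s}(\Pi)=T_{s,\bar s}(I)\in\cW_0$, it follows that $\Pi\in\cW_0$. Define
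\[
\cK=\{K\in\End(E):K\cW_0\subseteq\cW_0\}.
\]
This is a subalgebra of $\End(E)$ that contains the inverses of its invertible elements. For $M\in\cW_0$, $r\in R$, $s\in S$ and $K\in\cK$, we have
\[
g_rM=T_{rs_1,\bar s_1}\bigl(T_{s_1,\bar s_1}^{-1}M\bigr),
\qquad
\bigl(g_s^{\pm1}Kg_s^{\mp1}\bigr)M=T_{s,\bar s}^{\pm1}\bigl(K\cdot T_{s,\bar s}^{\mp1}M\bigr).
\]
Thus $\cK$ contains every $g_r$ and is invariant under conjugation by $\Gamma$. It therefore contains the normal closure $\Gamma_R$ of $\{g_r:r\in R\}$ in $\Gamma$.

\textbf{Part 3} (passing to a finite quotient). Suppose that $g_w\notin\cK$. Choose a basis of $E$ and a linear functional $\psi$ on $\End(E)$, with integer coefficients, such that $\psi(\cK)=0$ and $\psi(g_w)\ne0$. Take a prime $p$ that divides neither the numerator of $\psi(g_w)$ nor the denominator of any entry of any $g_s^{\pm1}$. Reduction modulo $p$ maps $\Gamma$ onto a finite group $\widetilde\Gamma$, and $\Gamma_R$ onto a normal subgroup $\widetilde\Gamma_R$. The reduction of $\psi$ vanishes on $\widetilde\Gamma_R$ but not on the image of $g_w$. Hence $s\mapsto g_s$ induces a homomorphism $Q_R\to\widetilde\Gamma/\widetilde\Gamma_R$ under which $w$ is nontrivial. This contradicts the assumption on $w$.

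So $g_w\in\cK$. It follows that $g_w=g_w\Pi\in\cW$, and that $T_{ws_1,\bar s_1}M=g_w\cdot T_{s_1,\bar s_1}M\in\cW$ for every $M\in\cW$. \qed

\section{Proof of Separation (Proposition~\ref{prop:separation})}
\label{app:separation}

We first factor the permutations $\rho(s)$. We then define a family of graphs, compute their matrices $L_j$, and choose twists that realize the factors. Put $N=4d$ and $\ell=32|S|$.

\subsection{Permutations as products of correlation matrices}

Let $\cC$ be the convex hull of the matrices $vv^\top$ with $v\in\{\pm1\}^N$. The functions $1$ and $v_iv_{i'}$ ($i<i'$) are linearly independent, so the affine hull of $\cC$ consists of all symmetric matrices with unit diagonal. The average of all $vv^\top$ is $I$, which therefore lies in the relative interior of $\cC$. In this subsection, $\otimes$ is the Kronecker product.

\begin{lemma}\label{lem:factor}
There is a rational constant $\delta>0$ such that, for every $d\times d$ permutation matrix $\pi$, the matrix $\delta^2\pi\otimes I_4$ is a product of 32 rational matrices in the relative interior of $\cC$.
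\end{lemma}
\begin{proof}
Every permutation is a product of two permutations of order at most two. It thus suffices to write $\delta\pi\otimes I_4$ as a product of 16 such matrices when $\pi^2=I$. Let
\[
\Theta_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},
\qquad
\Theta_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2.
\]
These are symmetric signed permutation matrices with zero diagonal. They square to $I$ and anticommute, so they generate a copy of the algebra of rational $2\times2$ matrices. In this algebra, $\Theta_1$, $\Theta_2$ and $\Theta_1\Theta_2$ have trace zero, and $I+\beta\Theta_i$ has determinant $1-\beta^2$. Consider
\[
U=(I+\tfrac34\Theta_1)(I+\tfrac23\Theta_2)(I-\tfrac23\Theta_1)(I-\tfrac12\Theta_2).
\]
The coefficient of $I$ in $U$ is $1-\frac12-\frac13-\frac16=0$. By the Cayley-Hamilton theorem, $U^2=-\delta I$, where $\delta>0$ is the product of the four determinants. Let $U'$ be obtained from $U$ by reversing the factors and negating their coefficients $\beta$. Then $UU'=\delta I$.

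Let $P_\pm=(I\pm\pi)/2$, which are complementary projections. Replace each of the eight factors $I+\beta\Theta_i$ of $UU$ by $I+\beta P_-\otimes\Theta_i$. Do the same for $UU'$ with $P_+$. The product of these 16 matrices is
\[
\bigl((P_+-\delta P_-)(\delta P_++P_-)\bigr)\otimes I_4=\delta\pi\otimes I_4.
\]
Each of the 16 matrices has the form
\[
(1-|\beta|)I+\tfrac{|\beta|}{2}(I+\Sigma)+\tfrac{|\beta|}{2}(I+\Sigma'),
\qquad \Sigma=\pm I\otimes\Theta_i,\quad\Sigma'=\pm\pi\otimes\Theta_i.
\]
Both $\Sigma$ and $\Sigma'$ are symmetric signed permutation matrices with zero diagonal. For such a matrix, $I+\Sigma$ is the average of $vv^\top$ over the sign vectors with $\Sigma v=v$, and so it lies in $\cC$. Since $|\beta|<1$, each factor lies in the relative interior.
\end{proof}

Apply the lemma to each $\rho(s_i)$ and to the identity. We obtain rational matrices $C_1,\dots,C_\ell$ and $C'_1,\dots,C'_\ell$ in the relative interior of $\cC$ with
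\begin{equation}\label{eq:targets}
C_{32i-31}\cdots C_{32i}=\delta^2\rho(s_i)\otimes I_4,
\qquad
C'_{32i-31}\cdots C'_{32i}=\delta^2I.
\end{equation}

\subsection{Twisted graphs and their properties}

Let $Y=Y_1\sqcup\dots\sqcup Y_\ell$ be a finite set with nonempty parts, and let $e_1,\dots,e_\ell$ be nonnegative integers. These data will be chosen in Appendix~\ref{app:twists}. A \emph{twist} is a matrix $\varepsilon\in\{\pm1\}^{[N]\times Y}$. Its columns are denoted by $\varepsilon_y$.

\begin{definition}\label{def:graph}
The vertex set of $G_\varepsilon$ is the disjoint union of the following sets $V_z$, called \emph{fibers}:
\begin{itemize}[itemsep=0pt]
\item for $i\in[N]$, the set $V_i=\{\pm1\}^{1+|Y|}$, with coordinate functions $\xi_i$ and $\sigma_{iy}$ ($y\in Y$);
\item for $y\in Y$, the set $V_y=\{\pm1\}^{1+N}$, with coordinate functions $\eta_y$ and $\tau_{iy}$ ($i\in[N]$);
\item for each $(i,y)$ and each $z\in\{a^+_{iy},b^+_{iy},a^-_{iy},b^-_{iy}\}$, the set $V_z=\{\pm1\}$, with coordinate function $\mu_z$;
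\item $1+\sum_te_t$ fibers consisting of a single \emph{auxiliary} vertex.
\end{itemize}
Each pair $(i,y)$ has two \emph{strands}. A strand $\kappa$ is a graph on some of the indices $z$, together with a $\pm1$-valued function $f_{\kappa,z}$ on each corresponding fiber.
\begin{itemize}[itemsep=0pt]
\item The \emph{short} strand is the edge $iy$. Its functions are $\sigma_{iy}$ and $\tau_{iy}$.
\item The \emph{long} strand is the union of the paths $i,a^+_{iy},b^+_{iy},y$ and $i,a^-_{iy},b^-_{iy},y$. Its functions are $\xi_i\sigma_{iy}$ at $i$, $\varepsilon_{iy}\eta_y\tau_{iy}$ at $y$, and $\mu_z$ at each other index $z$.
\end{itemize}
The edges $b^-_{iy}y$ have sign $-1$, and all other strand edges have sign $+1$. For an edge $zz'$ of $\kappa$, join $u\in V_z$ to $v\in V_{z'}$ when $f_{\kappa,z}(u)f_{\kappa,z'}(v)$ equals its sign. Join one auxiliary vertex to all vertices in the fibers $V_{a^+_{iy}}$. For each $t$, join $e_t$ of the other auxiliary vertices to all vertices in the fibers $V_y$ with $y\in Y_t$, using each auxiliary vertex once.
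\end{definition}

The graph is bipartite. It is connected, because every vertex has a path to some $V_i$ and from there to the first auxiliary vertex. Degrees are constant on fibers and do not depend on $\varepsilon$. Writing $\deg z$ for the degree on $V_z$, we have
\begin{equation}\label{eq:degrees}
\deg a^+_{iy}-\deg a^-_{iy}=1,\qquad\deg b^+_{iy}-\deg b^-_{iy}=0.
\end{equation}

A \emph{character} of a fiber is a product of some of its coordinates. The empty product is denoted by $\mathbf{1}_z$. We extend functions on a fiber by zero and view them as column vectors. The characters of all fibers then form an orthogonal basis. Up to sign, the strand functions are pairwise distinct characters, and none of them is $\mathbf{1}_z$, $\xi_i$ or $\eta_y$. We call the following pairwise orthogonal matrices \emph{basic}:
\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
\item $\mathbf{1}_z\mathbf{1}_{z'}^\top$, for all indices $z,z'$;
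\item $f_{\kappa,z}f_{\kappa,z'}^\top$, for each strand $\kappa$ and all $z,z'$ on it;
\item $\varepsilon_{iy}\xi_i\eta_y^\top$ and its transpose;
\item $\zeta\zeta^\top$, for each character $\zeta$ that is neither some $\mathbf{1}_z$ nor a strand function up to sign.
\end{enumerate}
The basic matrices are indexed by a set that does not depend on $\varepsilon$. The group $\mathrm{Sym}(N)$ acts on this set by permuting the indices $i$. A linear combination of basic matrices is \emph{invariant} if its coefficients are constant on the orbits of this action. A family of matrices indexed by $\varepsilon$ is \emph{uniform} if it is an invariant combination whose coefficients do not depend on $\varepsilon$. It is \emph{tame} if, in addition, it uses only types (B1) and (B2).

\begin{lemma}\label{lem:uniform}
The following hold:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $I$ and $D$ are uniform, and $J$ and $A$ are tame.
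\item The entrywise product of uniform families is uniform.
\item The matrix product of a tame family and a uniform family, in either order, is tame.
\item The sum of the entries and the trace of a uniform family do not depend on $\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
When all twists equal $+1$, the group $\mathrm{Sym}(N)$ acts by graph automorphisms and permutes the basic matrices as described. So, in (a)--(c), invariance follows once the coefficients are known to be independent of $\varepsilon$.

(a) The identity on $V_z$ is $|V_z|^{-1}\sum_\zeta\zeta\zeta^\top$, summed over the characters of $V_z$. Each term is basic. The block of $A$ on a strand edge is $\frac12(\mathbf{1}_z\mathbf{1}_{z'}^\top\pm f_{\kappa,z}f_{\kappa,z'}^\top)$, with the sign of that edge. Its other nonzero blocks have type (B1).

(b) The basic matrices on a diagonal block are all the $\zeta\zeta^\top$, and they multiply entrywise as the characters do. Two distinct indices lie on at most one common strand, unless they are some $i$ and some $y$. On the blocks $V_i\times V_y$ and $V_y\times V_i$, the entrywise product of the two matrices of type (B2) is the one of type (B3). Thus the basic matrices on each block form a group under $\circ$, with a multiplication table independent of $\varepsilon$.

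(c) By orthogonality, a tame matrix annihilates types (B3) and (B4) on either side. The remaining products involve only inner products among the $\mathbf{1}_z$ and the strand functions. These equal $0$ or $|V_z|$, independently of $\varepsilon$.

(d) Only type (B1) has a nonzero sum of entries. For the trace, apply this to $I\circ M$.
\end{proof}

Let $\Xi$ be the span of $\xi_1,\dots,\xi_N$.

\begin{lemma}\label{lem:letters}
We have $L_j=L_j^0+L_j^\Xi$, where $L_j^0$ is tame, and $L_j^\Xi$ vanishes on $\Xi^\perp$ and preserves $\Xi$. In the basis $(\xi_i)$, the matrix of $L_j^\Xi$ is
\[
c\sum_{y\in Y}(\deg y)^j\,\varepsilon_y\varepsilon_y^\top,\qquad c=2^{|Y|+N-2}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:uniform}, $ADA^2$ is tame and $W$ is uniform. Since $W$ is supported on edges, it has no term of type (B4). We compute its terms of type (B3).

Let $\kappa$ be the long strand of $(i,y)$. By orthogonality, the coefficient of $f_{\kappa,i}f_{\kappa,y}^\top$ in $ADA^2$ comes from the two walks of length three from $i$ to $y$ in $\kappa$. Each walk has three factors $\frac12$ and passes through two fibers of size two. By (\ref{eq:degrees}), the coefficient is $\frac12(\deg a^+_{iy}-\deg a^-_{iy})=\frac12$. Likewise, the coefficient of $f_{\kappa,y}f_{\kappa,i}^\top$ is $\frac12(\deg b^+_{iy}-\deg b^-_{iy})=0$. A term of type (B3) in $W$ arises only as the entrywise product of one of these terms with the short strand term of $A$, whose coefficient is $\frac12$. Hence
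\[
W=W^0+\tfrac14\sum_{i,y}\varepsilon_{iy}\xi_i\eta_y^\top
\]
with $W^0$ tame. As $W^0D^j\eta_y=0$, the mixed terms in $WD^jW^\top$ vanish, and
\[
L_j=W^0D^j(W^0)^\top+\tfrac1{16}\sum_y|V_y|(\deg y)^j\sum_{i,i'}\varepsilon_{iy}\varepsilon_{i'y}\,\xi_i\xi_{i'}^\top.
\]
The first term is tame. The formula follows from $|V_y|=2^{1+N}$ and $\xi_i^\top\xi_i=2^{1+|Y|}$.
\end{proof}

\subsection{Choosing the twists}
\label{app:twists}

\begin{lemma}\label{lem:twists}
One can choose $Y_1,\dots,Y_\ell$, $e_1,\dots,e_\ell$, twists $\varepsilon,\varepsilon'$ and numbers $\lambda_j>0$ such that, for all $j\le\ell$, the matrix of $L_j^\Xi$ is $\lambda_jC_j$ in $G_\varepsilon$ and $\lambda_jC'_j$ in $G_{\varepsilon'}$.
\end{lemma}
\begin{proof}
For a positive integer $\Lambda$ and $j,t\in[\ell]$, put
\[
n_t=\Lambda^{\ell^2-t^2},\qquad d_t=\Lambda^{2t},\qquad
\Omega_{jt}=\frac{n_td_t^j}{\sum_{t'}n_{t'}d_{t'}^j}.
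\]
Since $n_td_t^j=\Lambda^{\ell^2+j^2-(t-j)^2}$, the matrix $\Omega$ tends to the identity as $\Lambda\to\infty$. For large $\Lambda$ it is invertible, and the rows of $\Omega^{-1}$ sum to one. So $B_t=\sum_j(\Omega^{-1})_{tj}C_j$ is rational, lies in the affine hull of $\cC$, and tends to $C_t$. Define $B'_t$ from the $C'_j$ in the same way. Fix $\Lambda$ so large that all $B_t$ and $B'_t$ lie in $\cC$.

Each of these matrices is a rational convex combination of the matrices $vv^\top$. Let $h$ be a common denominator of all the coefficients, and take $|Y_t|=hn_t$. We can then choose the columns of $\varepsilon$ so that the average of $\varepsilon_y\varepsilon_y^\top$ over $y\in Y_t$ is $B_t$. Choose $\varepsilon'$ likewise for $B'_t$.

Without the auxiliary vertices, all fibers $V_y$ have the same degree $\Delta=N(2^{|Y|}+2)$. Put $e_t=(d_t-1)\Delta$, so that $\deg y=\Delta d_t$ for $y\in Y_t$. By Lemma~\ref{lem:letters}, the matrix of $L_j^\Xi$ in $G_\varepsilon$ is
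\[
ch\Delta^j\sum_tn_td_t^jB_t=\lambda_j\sum_t\Omega_{jt}B_t=\lambda_jC_j,
\qquad\text{where }\lambda_j=ch\Delta^j\sum_tn_td_t^j.
\]
The same calculation applies to $\varepsilon'$.
\end{proof}

\subsection{Comparing the two graphs}
\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Take $G=G_\varepsilon$ and $H=G_{\varepsilon'}$ from Lemma~\ref{lem:twists}. Tame matrices vanish on $\Xi$ and have their image in $\Xi^\perp$. Hence $g_w=g_w^0+g_w^\Xi$, where $g_w^0$ is tame and $g_w^\Xi$ is the corresponding product of the $L_j^\Xi$. By (\ref{eq:targets}), there is a number $\lambda_w>0$ such that the matrix of $g_w^\Xi$ is
\begin{equation}\label{eq:action}
\lambda_w\,\rho(w)\otimes I_4\quad\text{in }G,\qquad\lambda_wI\quad\text{in }H.
\end{equation}
Lemma~\ref{lem:uniform}(d) gives
\[
\hom(F_w,G)-\hom(F_w,H)=4\lambda_w(\tr\rho(w)-d),
\]
which is nonzero when $\rho(w)\ne I$. This proves the first claim.

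For the second claim, let $\cU$ consist of the pairs $(M_\varepsilon,M_{\varepsilon'})$, where $M$ is a uniform family. By Lemma~\ref{lem:uniform}, $\cU$ is balanced and closed for $\SSWL$. Suppose that $\rho(\alpha\beta)=I$. We show that $T_{\alpha,\beta}$ preserves $\cU$. By invariance, all $\xi_i\xi_i^\top$ have the same coefficient in $M$. Thus $M$ is the sum of three parts.
\begin{itemize}[itemsep=0pt]
\item The tame part $M^0$ is sent to $g_\alpha^0M^0g_\beta^0$, which is tame.
\item The second part is a multiple of $\sum_i\xi_i\xi_i^\top$, and hence of the orthogonal projection onto $\Xi$. By (\ref{eq:action}), it is multiplied by $\lambda_{\alpha\beta}$ in both graphs.
\item Each remaining basic matrix has, as its left or right factor, a character orthogonal to $\Xi$, to all $\mathbf{1}_z$ and to all strand functions. For type (B3), this factor is $\eta_y$. Every $L_j$ is symmetric and annihilates such a character. Since both $\alpha$ and $\beta$ are nonempty, this part is sent to zero.
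\end{itemize}
So $T_{\alpha,\beta}\,\cU\subseteq\cU$, and Lemma~\ref{lem:linear} completes the proof.
\end{proof}

\textbf{Insight into the construction.} The sign $\xi_i$ is the product of a sign on the short strand and a sign on the long strand. A local move carries only one of them, so $\SSWL$ cannot transport $\xi_i$. The matrix $W$ carries both. The added aggregations, however, apply complete words on both sides of $M$, and on $\Xi$ they reveal only the product $\rho(\alpha\beta)$.

\section{Proof of Results in Section~\ref{sec:practical}}
\label{app:practical}

\subsection{Proof of Theorem~\ref{thm:triangle}}

In case (a), let $F=K_3$ and $\sB=\cD_{R^*}\cup\{\agg^{\mathsf{MP}}\}$. In case (b), let $\sB=\sU$. Given a word $w$, put $f=\hom(F,\cdot)$ and $f_w=\hom(F_w,\cdot)$. Let $\sB_w$ be $\sB$ together with the aggregation whose pattern is the disjoint union of $F$, $F_w$ and two isolated vertices $p=p'$ and $q=q'$. Its operator multiplies a matrix on $G$ by $f(G)f_w(G)$.

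In case (a), $\sB_w$ is at least as powerful as 1-WL because it contains $\agg^{\mathsf{MP}}$. It is at most as powerful as $\SLFWL$ by the proof of Proposition~\ref{prop:sandwich}. Indeed, the operator of $\agg^{\mathsf{MP}}$ is $M\mapsto J(I\circ M)A$, and $\SLFWL$ counts both $K_3$ and $F_w$.

By Theorem~\ref{thm:slobodskoi}, it suffices to prove that $\sB_w$ counts $F$ if and only if $w$ is finitely trivial modulo $R^*$. If $w$ is finitely trivial, then $\sB_w$ determines $f_w$ by Proposition~\ref{prop:redundancy}, and it determines $ff_w$ by construction. As $F_w$ is bipartite, $f_w$ is positive on every graph with an edge. On all other graphs, $f=0$. Hence $\sB_w$ counts $F$. From now on, assume that $w$ is not finitely trivial.

\textbf{Part 1} (combining pairs of graphs). Call $(G,H)$ a \emph{good pair} if it has a balanced space $\cU$, closed for $\sB$, with the following property. The space $\mathcal{X}$ of diagonals of elements of $\cU$ is preserved by $A$ and all $L_j$, and the blockwise outer product of any two elements of $\mathcal{X}$ lies in $\cU$. This property by itself implies that $\cU$ is preserved by the operator of $\agg^{\mathsf{MP}}$. Note that $\mathcal{X}$ contains the all-ones vector and is closed under pointwise products, and that its elements have equal sums on $G$ and $H$.

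Every pair $(Z,Z)$ is good, and exchanging the graphs of a good pair gives a good pair. We need two further operations.
\begin{itemize}[itemsep=0pt]
\item If $(G_1,H_1)$ and $(G_2,H_2)$ are good, then so is $(G_1\sqcup G_2,H_1\sqcup H_2)$. Use $\cU_1$ and $\cU_2$ within the two parts. Between them, use the spans of the outer products of elements of $\mathcal{X}_1$ and $\mathcal{X}_2$, in either order. These spans are preserved by left and right multiplication by the symmetric matrices $A$ and $L_j$.
\item If $(G,H)$ is good, then so is the pair of categorical products $(G\times Z,H\times Z)$. Use the tensor product of $\cU$ with the space of all matrices on $Z$. On a categorical product, each of $I,J,A,L_j$ is the Kronecker product of the corresponding matrices of the factors.
\end{itemize}

\textbf{Part 2} (independent differences). The \emph{difference} of a pair is the vector $(f(G)-f(H),f_w(G)-f_w(H))$. Take a finite quotient of $Q_{R^*}$ in which $w$ is nontrivial. The resulting pair from Appendix~\ref{app:compare} is good, since its space $\mathcal{X}$ consists of the invariant combinations of the $\mathbf{1}_z$. Its difference has a nonzero second coordinate.

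There is also a good pair whose difference has a nonzero first coordinate. In case (a), take two disjoint triangles and a 6-cycle. In both graphs $D=2I$ and $W=6A$, and $A^2-2I$ is the adjacency matrix of two disjoint triangles. Thus each $L_j$ is the same multiple of $A^2$ in both, and we may take $\cU=\operatorname{span}\{I,J,A^2\}$. In case (b), \citet{neuen} proved that for any graph $F$ of treewidth greater than $k$, there are two graphs with different values of $\hom(F,\cdot)$ that $k$-FWL does not distinguish. Take $k=2$, and let $\cU$ be the space of the stable 2-FWL colors. This space is closed under matrix products, so the pair is good.

We claim that the differences of good pairs span $\mathbb{Q}^2$. Otherwise they lie on a line, and some good pair has a difference $(x,x')$ with $xx'\ne0$. Nonisomorphic simple graphs have different homomorphism counts into some simple graph \citep[Section 5.4]{lovasz}. Since $F\not\cong F_w$, there is a graph $Z$ with $f(Z)\ne f_w(Z)$. The product with $Z$ has difference $(xf(Z),x'f_w(Z))$, which is not on that line. This proves the claim.

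\textbf{Part 3} (equalizing the products). Both $F$ and $F_w$ are connected, so $f$ and $f_w$ are additive under disjoint union. By Parts 1 and 2, there are good pairs $(G_1,H_1)$ and $(G_2,H_2)$ with differences $(\nu,0)$ and $(0,-\nu)$, for some integer $\nu>0$. For positive integers $a,b,c$, consider the good pair
\[
G^*=aG_1\sqcup bG_2\sqcup cF,\qquad H^*=aH_1\sqcup bH_2\sqcup cF,
\]
where a coefficient denotes a number of disjoint copies. The equations
\[
\nu a=\theta f(H^*),\qquad\nu b=\theta f_w(G^*)
\]
are linear and homogeneous in $(a,b,c)$. For $c=1$ and small rational $\theta>0$, they have a unique solution. It is rational and satisfies
\[
a=\theta f(F)/\nu+O(\theta^2)>0,\qquad b=\theta f_w(F)/\nu+O(\theta^2)>0.
\]
After clearing denominators, we obtain graphs with $f(G^*)=(1+\theta)f(H^*)>0$ and $f_w(H^*)=(1+\theta)f_w(G^*)$. Their products $ff_w$ agree, so their balanced space is closed for $\sB_w$. Their values of $f$ differ. Hence $\sB_w$ does not count $F$. \qed

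\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

For a test $\sA$, generate multigraphs with two terminals as follows. Start with one vertex serving as both terminals, and with two isolated terminals. Allow two generated graphs to be glued along their terminals. Also allow a generated graph to be glued to the vertices $p',q'$ of a pattern of $\sA$, with $p,q$ as the new terminals. These finitely many rules form a context-free (hyperedge replacement) grammar.

On matrices of rooted homomorphism counts, the rules produce $I$, $J$, entrywise products and the operators of $\sA$. The matrices of the generated graphs therefore span the smallest closed space. Graphs with loops have count zero, and parallel edges do not affect counts. Let $\mathcal{F}_{\sA}$ consist of the underlying simple graphs of the loopless generated graphs. By Lemma~\ref{lem:linear}, $\sA$ distinguishes two graphs exactly when their homomorphism counts from some member of $\mathcal{F}_{\sA}$ differ.

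The same statement holds for $k$-FWL and the graphs of treewidth at most $k$ \citep{dvorak,dell}. Together with the theorem of \citet{neuen} stated above, this shows that $\sA\preceq k\text{-FWL}$ if and only if every member of $\mathcal{F}_{\sA}$ has treewidth at most $k$. For fixed $k$, having a loop or treewidth at most $k$ is a monadic second-order property. It is decidable whether such a property holds for all graphs generated by a given hyperedge replacement grammar \citep{courcelle}. \qed

\end{document}
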